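# Minimax Bounds for Quasi-Likelihood Regression with Two Indices and a Vanishing or Nearly Vanishing Variance Function

Claude

*Autonomous unpublished manuscript*

Running headline: Minimax bounds for two-index regression

ABSTRACT. We determine how accurately a link function can be estimated in the two-index case of the model of Chiou & Müller (2004) when the variance function is small, or zero, at an unknown level $c$ of the mean. The design is random with a Lipschitz density, and the links are increasing, non-quadratic and of smoothness $r\ge3$. The loss is the supremum over an interval crossed by the level curve at $c$. We give an upper bound for every growth of the variance between constant and quadratic, and a matching lower bound when the growth is that of a natural exponential family with bounded eighth moments. Linear growth gives the rate $n^{-r/(2r+1)}$, and growth of power $a\in(1,2)$ gives $(\log n/n)^{r/(2r+2-a)}$. For the variance function $\gamma+\kappa^2(\mu-c)^2$, the rate improves as $\gamma$ decreases but stops at $\log n/\sqrt n$. For $\gamma\le n^{-1/r}$ we find the exact minimax constant, which comes from the maximum of a logarithmically correlated Gaussian process. For growth of power $a\in(1,2]$, the oracle property of additive models fails by a power of $n$.

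Key words: additive index model, exact constant, heteroscedasticity, minimax lower bound, oracle property, quasi-likelihood

## 1. Introduction

In quasi-likelihood regression (Wedderburn, 1974) the variance of a response is a function of its mean. This function usually determines weights and constants, while rates of convergence are determined by smoothness. For a curve with $r$ derivatives the best uniform rate is $(\log n/n)^{r/(2r+1)}$ (Stone, 1982). The same exponent governs additive and additive index models (Stone, 1985; Goldenshluger & Lepski, 2009). Additive models also have an oracle property: each component can be estimated as well as if the others were known (Mammen, Linton & Nielsen, 1999; Horowitz, Klemelä & Mammen, 2006).

Chiou & Müller (2004) modelled the mean as a sum of unknown monotone links of several indices, with an unknown variance function bounded below by some $\gamma>0$. For links with three derivatives, their theorem 1 gives a uniform error bound of order $n^{-1/3}$ at best. Their link update does not weight the observations by their variances. This raises the question of how much the variance function can contribute to estimating the links when $\gamma$ is small.

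The closest results known to us concern other models. Efromovich (2013) showed that a scale depending on an auxiliary covariate changes the sharp constant for an additive component, in a setting where it does not change the rate. Baby, Das, Nagaraj & Netrapalli (2023) showed that noise vanishing on a hyperplane improves the dependence on the dimension in linear regression. A logarithmic gain related to the one we find for linear variance growth is known in interval censoring (Birgé, 1999).

Here we answer the question for two indices. Suppose that the variance is $V(|\mu-c|)$. Because the links are monotone, $\mu-c$ can be written as $s-t$, where $s$ and $t$ are transforms of the two indices. Responses near the curve $s=t$ are very accurate. However, the curve does not move when $s$ and $t$ are replaced by $s+\phi(s)$ and $t+\phi(t)$, and the quasi-likelihood information for this change is

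$$
n\,E\,\frac{\{\phi(s)-\phi(t)\}^2}{V(|s-t|)}. \tag{1}
$$

We show that (1) determines the minimax risk. For $V(t)=\kappa^2t^2$ it is a squared Sobolev seminorm of order $1/2$. All dyadic scales then contribute equally to the error, and the links narrowly fail to be root-$n$ estimable.

The model is specified in section 2 and the estimator in section 3. Section 4 states the results, and section 5 discusses their limits. The upper and lower bounds are proved in appendices A and B.

## 2. The two-index model

### 2.1. Model and assumptions

We observe $n$ independent copies of $(x,y)$, where $x\in\mathbb R^p$ and

$$
E(y\mid x)=\mu(x)=m(Bx),\qquad m(z)=\alpha+g_1(z_1)+g_2(z_2),\qquad \operatorname{var}(y\mid x)=\sigma^2(\mu(x)).
$$

The rows of $B$ are $\beta_1^T$ and $\beta_2^T$. Fix $p\ge2$, $r\ge3$, constants $L,L',R>1$ and a compact interval $J\subset[-1,1]$ of positive length. Put $Q=[-2,2]^2$ and $B^+=B^T(BB^T)^{-1}$.

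Let $\ell$ be the largest integer smaller than $r$. The norm $\|g\|_r$ is the sum of the supremum norms of $g,\dots,g^{(\ell)}$ and the Hölder seminorm of $g^{(\ell)}$ of order $r-\ell$. We write $\|\cdot\|_J$ for the supremum norm on $J$, and osc for supremum minus infimum.

(A1) $B$ lies in a given compact set $\mathcal B$ of matrices with linearly independent unit rows, such that $\|B^+z\|\le R-1$ for $z\in Q$. No two members of $\mathcal B$ differ only in the order and signs of their rows.

(A2) $|\alpha|\le L$. The links are defined on $[-R,R]$ and satisfy $\int_Jg_k=0$, $\|g_k\|_r\le L$, $g_k'\ge1/L$ and $\operatorname{osc}_{[-1,1]}g_k''\ge1/L$.

(A3) $x$ takes values in the ball $\mathcal X=\{\|x\|\le R\}$, on which its density $f$ is $L$-Lipschitz and $1/L\le f\le L$.

The last part of (A1) labels the indices. The last part of (A2) excludes quadratic links, which can destroy identifiability (Yuan, 2011). We use a random design in place of the fixed design of Chiou & Müller (2004), and write $f_B$ for the density of $Bx$.

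### 2.2. Variance profiles

A *profile* is a nondecreasing function $V\ge0$ on $[0,\infty)$ such that $V(t)/t^2$ is nonincreasing and $1/L\le V(1)\le L$. We assume that some level $c$ satisfies the following conditions.

(A4) For each $u\in J$ there is $v(u)\in[-1,1]$ with $m(u,v(u))=c$.

(A5) $V(|t-c|)/L\le\sigma^2(t)\le V(|t-c|)$ for all $t$, and $E[\{y-\mu(x)\}^8\mid x]\le L'$.

Let $\mathcal P(V)$ be the set of laws satisfying (A1)–(A5). All of $\alpha,g_1,g_2,B,f,c$ and $\sigma^2$ are unknown.

We call $V$ *exponential* if, on $(0,\infty)$, it is the variance function of a natural exponential family $\{F_t\}$ indexed by its mean, with eighth central moments at most $L'$ for $t\le4L$. For suitable $L$ and $L'$, examples are (Morris, 1982; Jørgensen, 1987):

- constants, from the normal family;
- $\kappa^2t^a$ with $1\le a\le2$, from the scaled Poisson, Tweedie and gamma families;
- $\gamma+\kappa^2t^2$ with $0<\gamma\le1$, from the generalized hyperbolic secant families.

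In the last example the cumulants are polynomials in $(\gamma,t)$, so $L'$ need not depend on $\gamma$. This example meets the variance and moment conditions of Chiou & Müller (2004). It is also the variance function of a sum of additive and multiplicative errors.

Define

$$
I(\tau)=\int_\tau^2\frac{dt}{V(t)},\qquad S(b)=\int_b^1\frac{d\tau}{\tau^2I(\tau)}.
$$

Our rate is $\rho_n=b_n^r$, where $b_n\in(0,1)$ is the unique solution of

$$
b_n^{2r}=S(b_n)\,\frac{\log n}{n}. \tag{2}
$$

## 3. Estimating the model components

The three steps use disjoint subsamples. The first two have size $n_0=\lfloor\eta_0n\rfloor$, for a constant $\eta_0\in(0,1/3]$, and the third has size $n_1=n-2n_0$. Sums run over the subsample of the current step.

### 3.1. Initial estimates

Let $\mathcal F$ be the set of mean functions allowed by (A1) and (A2), and let $\mathcal A$ be the set of parallelepipeds contained in $\mathcal X$. Choose weights $w_i\in[0,L]$ to minimize

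$$
\sup_{A\in\mathcal A,\ \nu\in\mathcal F}\Big|\frac1{n_0}\sum w_i1_A(x_i)\nu(x_i)-\int_A\nu\Big|. \tag{3}
$$

These are balancing weights of the kind used by Hirshberg & Wager (2021). Then choose $\tilde\mu=\tilde m(\tilde B\,\cdot)\in\mathcal F$, with components $\tilde\alpha,\tilde g_1,\tilde g_2$, to minimize

$$
\sup_{A\in\mathcal A}\Big|\frac1{n_0}\sum w_i1_A(x_i)y_i-\int_A\tilde\mu\Big|.
$$

Measurable minimizers to within $1/n$ suffice. For the remaining observations put $\tilde z_i=\tilde Bx_i$ and $e_i=y_i-\tilde m(\tilde z_i)$.

### 3.2. Locating a level of small variance

Let $h=n^{-7/40}$. Call $t\in h\mathbb Z$ a candidate if $\tilde m(u,v)=t$ has a solution $v\in[-3/2,3/2]$ for every $u\in J$. Let $\hat c$ be a candidate minimizing

$$
\hat R(t)=\frac1{n_0h}\sum e_i^2\,1\{\tilde z_i\in Q,\ |\tilde m(\tilde z_i)-t|\le h\},
$$

and define $\tilde v(u)$ by $\tilde m(u,\tilde v(u))=\hat c$. From the same subsample compute a kernel estimate $\hat f$ of $f_{\tilde B}$ with bandwidth $n^{-1/4}$. If any step is undefined, the final estimate is $\tilde g_1$.

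### 3.3. Correction step

Let $K$ be an even Lipschitz kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\ell$. Put $K_b(s)=K(s/b)/b$ and $K^*(s)=\int_0^sK$. Take a bandwidth $b$, a small constant $\bar b\le1/2$, and functions $q_s$ with $\int q_s(t)\,dt=1$. Set

$$
G(s,t)=\{K^*(s/b)-K^*(s/\bar b)\}\,q_s(t),\qquad W=\partial G/\partial s.
$$

Since $G$ vanishes for $|s|\ge\bar b$,

$$
\int W\,ds=0,\qquad \int W\,dt=K_b(s)-K_{\bar b}(s). \tag{4}
$$

The first identity removes the error in the second link exactly. With $\lambda_u=\tilde g_1'(u)/\tilde g_2'(\tilde v(u))$, define

$$
W_u(z)=\frac1{\lambda_u}W\Big(z_1-u,\frac{\tilde v(u)-z_2}{\lambda_u}\Big),\qquad
\hat d(u)=\frac1{n_1}\sum\frac{W_u(\tilde z_i)\,e_i}{\hat f(\tilde z_i)}. \tag{5}
$$

The constant $\bar b$ is taken so small that every $W_u$ is supported in $Q$.

Compute $\hat d$ on an equispaced grid $U$ spanning $J$, with mesh $b'\in[b/2,b]$. Fix an integer $T\ge1$. For $u\in J$ with nearest grid point $u'$, interpolate $\hat d$ by a polynomial at the nodes $u'\pm jTb'$, $0\le j\le\ell$, using one sign that keeps all nodes in $J$. The estimate $\hat g_1(u)$ is $\tilde g_1(u)$ plus the value of this polynomial at $u$.

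### 3.4. Choice of weights and bandwidth

For a general profile we take

$$
b=b_n,\qquad q_s(t)\ \propto\ \frac{1\{|t|\le\bar b\}}{V(b+|s|+|t|)}. \tag{6}
$$

For the exact constant we take

$$
b=n^{-1/(2r)},\qquad q_s(t)=\chi_0(s/b)\,\frac{\omega(t/b)}b+\{1-\chi_0(s/b)\}\,\frac{\omega(t/s)}{|s|}. \tag{7}
$$

Here $\chi_0$ is smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. The function $\omega\in C_c^\infty(\mathbb R)$ has integral one and nearly minimizes

$$
\mathcal E(\omega)=\int(1-w)^2\,[\{w\omega(w)\}']^2\,dw.
$$

## 4. Asymptotic properties

An *interior point* is a tuple $(\alpha,g_1,g_2,B,f,c)$ satisfying (A1)–(A4), with strict inequalities in (A2). Given such a point and $\epsilon>0$, let $\mathcal P_\epsilon(V)$ consist of the laws in $\mathcal P(V)$ such that:

- $B$, $f$, $c$ and the set $\{\mu=c\}$ are those of the interior point;
- $\sigma^2(t)=V(|t-c|)$;
- the intercept, and the links in the norm $\|\cdot\|_r$, are within $\epsilon$ of those of the interior point.

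Lower bounds over $\mathcal P_\epsilon(V)$ thus hold even when the indices, the variance function and the level curve are known. Below, $\inf_{\hat g}$ runs over all estimators.

**Theorem 1**

*(a) With the choice (6), $\|\hat g_1-g_1\|_J=O_p(\rho_n)$, uniformly over all profiles $V$ and all laws in $\mathcal P(V)$.*

*(b) For every interior point and $\epsilon>0$ there is $C_0>0$ such that, uniformly over exponential profiles,*

$$
\inf_{\hat g}\ \sup_{P\in\mathcal P_\epsilon(V)}P(\|\hat g-g_1\|_J>C_0\rho_n)\to1.
$$

Solving (2) gives the following rates.

**Corollary 1**

*Suppose that an interior point exists and that $L,L'$ are large enough for the profile to be exponential. Then the minimax rates over $\mathcal P(V)$ are those of Table 1. The last row holds uniformly in $\gamma\in[0,1]$.*

Table 1: *Orders of $S(b)$ as $b\to0$, and minimax rates on $J$*

| $V(t)$ | $S(b)$ | Rate |
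|---|---|---|
| $1$ | $1/b$ | $(\log n/n)^{r/(2r+1)}$ |
| $\kappa^2t$ | $1/\{b\log(1/b)\}$ | $n^{-r/(2r+1)}$ |
| $\kappa^2t^a$, $1<a<2$ | $b^{a-2}$ | $(\log n/n)^{r/(2r+2-a)}$ |
| $\gamma+\kappa^2t^2$ | $\sqrt\gamma/b+\log(1/b)$ | $(\sqrt\gamma\log n/n)^{r/(2r+1)}+\log n/\sqrt n$ |

For $r=3$ and fixed $\gamma>0$, the best rate in our setting is $(\log n/n)^{3/7}$, compared with the bound $n^{-1/3}$ of Chiou & Müller (2004). The risk then decreases like $\gamma^{3/14}$ until it reaches order $\log n/\sqrt n$. To describe this limit exactly, put

$$
H=\max_{u\in J}\frac{g_1'(u)\,g_2'(v(u))}{f_B(u,v(u))},\qquad
\rho_n^*=\frac{\kappa\sqrt H}{2\pi r}\,\frac{\log n}{\sqrt n}.
$$

**Theorem 2**

*Fix $\kappa>0$ and $\eta\in(0,1)$. Let $V_n(t)=\gamma_n+\kappa^2t^2$ with $\gamma_n\in[0,1]$, and let $L,L'$ be large enough for these to be exponential profiles.*

*(a) If $\gamma_n\le n^{-1/r}$, then $\eta_0$, $T$ and $\omega$ can be chosen so that, with the choice (7) and with $H$ evaluated at $P$,*

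$$
\sup_{P\in\mathcal P(V_n)}P\{\|\hat g_1-g_1\|_J>(1+\eta)\rho_n^*\}\to0.
$$

*(b) For every interior point and $\epsilon>0$, with $H$ evaluated at that point,*

$$
\inf_{\hat g}\ \sup_{P\in\mathcal P_\epsilon(V_n)}P\{\|\hat g-g_1\|_J>(1-\eta)\rho_n^*\}\to1.
$$

The estimator in (a) uses neither $\kappa$ nor $\gamma_n$. Smoothness enters $\rho_n^*$ only through the factor $1/r$. The Hölder radius $L$ does not appear, in contrast to the constant of Korostelev (1993) for ordinary regression.

The last result shows that the lower bounds are caused by the second link being unknown.

**Theorem 3**

*Let $V(t)=\kappa^2t^a$ with $1<a\le2$. If $B$ and $g_2$ are known, there are $\eta>0$ and an estimator $\hat g$ such that $\|\hat g-g_1\|_J=O_p(n^{-\eta}\rho_n)$ uniformly over $\mathcal P(V)$.*

Since $B$ is also known in theorem 1(b), the oracle property fails for these variance functions by a power of $n$.

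## 5. Concluding remarks

Condition (A4) requires the mean to cross the level $c$ inside the design. The faster rates therefore do not concern Poisson or gamma regression with means bounded away from zero. The constant in theorem 2 is for a model that restricts only moments. Under a specified error law, such as the normal, squared residuals may carry further information.

We do not claim that theorem 1(a) is sharp for profiles that are not exponential. We have not treated more than two indices or adaptation to $r$. The initial estimates involve global minimization and serve to show that the bounds are attained. A practical algorithm remains to be developed.

## Appendix A. Proof of the upper bounds

Constants $C$ may depend on the fixed quantities of section 2 and on tuning constants, but not on $n$, $V$ or the law. The standard concentration, information and Gaussian inequalities used in both appendices can be found in Boucheron, Lugosi & Massart (2013).

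Every profile satisfies $V(\lambda t)\le\lambda^2V(t)$ for $\lambda\ge1$, and $V(t)\ge t^2/L$ for $t\le1$. Moreover, $\log V$ is locally Lipschitz on $(0,\infty)$, with derivative in $[0,2/t]$.

**Lemma 1**

*For $0<\tau\le\tau'\le1$ we have $\tau/V(\tau)\le2I(\tau)$ and $\tau I(\tau)\le3\tau'I(\tau')$. For $\lambda\ge1$ and $\lambda b\le1/2$,*

$$
C^{-1}\log(1/b)\le S(b)\le C/b,\qquad S(\sqrt b)\le\tfrac34S(b),\qquad S(b)\le3\lambda S(\lambda b).
$$

*For large $n$, $n^{-1/(2r)}\le b_n\le C(\log n/n)^{1/(2r+1)}$.*

*Proof.* Integrating $1/V(t)\ge\tau^2/\{t^2V(\tau)\}$ over $[\tau,2\tau]$ gives the first inequality. The second follows from

$$
\int_\tau^{\tau'}\frac{dt}{V(t)}\le\frac{\tau'^2}{\tau V(\tau')}\le\frac{2\tau'}\tau I(\tau').
$$

Now $S(b)$ is the integral of $1/\{\tau I(\tau)\}$ against $d\tau/\tau$, the function $I$ is decreasing, and $I(1)\asymp1$. This gives the two-sided bound on $S$. The intervals $[b,\sqrt b]$ and $[\sqrt b,1]$ have equal logarithmic length, so $S(\sqrt b)\le3\{S(b)-S(\sqrt b)\}$. Finally,

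$$
S(b)-S(\lambda b)\le\frac1{bI(\lambda b)}\le2\lambda S(\lambda b).
$$

The bounds on $b_n$ follow from (2). ∎

Put $d_k=g_k-\tilde g_k$ and

$$
\Delta=\|\tilde B-B\|+|\tilde\alpha-\alpha|+\max_k\sup_{-2\le u<u'\le2}\Big|\int_u^{u'}d_k\Big|.
$$

**Lemma 2**

*Uniformly, $\Delta=O_p(n^{-1/2})$. On $[-2,2]$, $\sup|d_k|=O_p(n^{-3/8})$ and $\sup|d_k'|=o_p(1)$.*

*Proof.* The class $\mathcal A$ is a VC class, and the $\epsilon$-entropy of $\mathcal F$ in the supremum norm is $O(\epsilon^{-1/r})$. By theorem 2.14.1 of van der Vaart & Wellner (1996), the weights $1/f(x_i)$ make the expectation of (3) at most $Cn^{-1/2}$. The same then holds for the chosen weights.

These weights depend only on the predictors. Conditional symmetrization and Dudley's entropy bound for $\mathcal A$ therefore give

$$
E\sup_A\Big|\sum w_i1_A(x_i)\{y_i-\mu(x_i)\}\Big|\le C\,E\Big[\sum\{y_i-\mu(x_i)\}^2\Big]^{1/2}\le C\sqrt n.
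$$

Hence $D=\sup_A|\int_A(\tilde\mu-\mu)|=O_p(n^{-1/2})$. We show that $\Delta\le CD$ for small $D$, using averaged Hessians as in Li (1992).

Write $x=B^+z+E_Bw$, where the columns of $E_B$ are an orthonormal basis of $\ker B$. The box $\{z\in Q,\ \|w\|_\infty\le p^{-1/2}\}$ lies in $\mathcal X$. If $\varphi$ is smooth and supported in this box, integration by parts once in each coordinate gives

$$
\Big|\int\varphi\,(\tilde\mu-\mu)\Big|\le CD\,\|\partial_1\cdots\partial_p\varphi\|_\infty.
$$

Since $g_k''$ is Lipschitz and has oscillation at least $1/L$, there is $\psi_k\in C_c^\infty(-2,2)$ with $\int\psi_k=0$ and $\int\psi_kg_k''=1$. It can be taken to be a bounded multiple of the difference of two translates of a fixed narrow bump.

Let $\varphi_k$ be $\psi_k(z_k)$ times fixed smooth probability densities in the other coordinates, divided by the Jacobian. Then $\int\varphi_k\nabla^2\mu=\beta_k\beta_k^T$, whereas $\int\varphi_k\nabla^2\tilde\mu$ is a linear combination of $\tilde\beta_1\tilde\beta_1^T$ and $\tilde\beta_2\tilde\beta_2^T$. After moving the derivatives to $\varphi_k$, we see that these two matrices differ by $O(D)$.

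Let $\xi$ be the coordinate vector of $\beta_k$ in the basis formed by $\tilde\beta_1,\tilde\beta_2$ and the columns of $E_{\tilde B}$. This basis is uniformly well conditioned. All entries of $\xi\xi^T$, apart from the first two diagonal entries, are $O(D)$. The largest coordinate of $\xi$ in absolute value is bounded away from zero. It is therefore one of the first two, and all the others are $O(D)$.

Thus $B$ is within $CD$ of a signed row permutation of $\tilde B$. By (A1) and compactness, this signed permutation is the identity when $D$ is small. It follows that $\tilde\mu(x)=\tilde m(Bx)+O(D)$. Integrating over the parts of the box where $z$ lies in $J\times J$, $[u,u']\times J$ and $J\times[u,u']$ gives $\Delta\le CD$.

A primitive of $d_k$ is bounded by $\Delta$ and has a Lipschitz third derivative. The Landau–Kolmogorov inequality gives $|d_k|\le C\Delta^{3/4}$ and $|d_k'|\le C\Delta^{1/2}$. ∎

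With $\varrho=(R^2-\|B^+z\|^2)^{1/2}$, we have near $Q$

$$
f_B(z)=\det(BB^T)^{-1/2}\varrho^{p-2}\int_{\|w\|\le1}f(B^+z+\varrho E_Bw)\,dw,
$$

where for $p=2$ the integral means $f(B^+z)$. So $f_B$ is bounded above and below near $Q$, and is Lipschitz in $(z,B)$. The usual uniform bound for kernel density estimates gives $\sup_Q|\hat f-f_{\tilde B}|\le n^{-1/5}$ with probability tending to one.

Put $\zeta(x)=\alpha-\tilde\alpha+m(Bx)-m(\tilde Bx)$. Conditionally on the first subsample,

$$
E(e\mid x)=d_1(\tilde z_1)+d_2(\tilde z_2)+\zeta(x),
$$

where $\tilde z_1,\tilde z_2$ are here the coordinates of $\tilde z=\tilde Bx$. The supremum and the Lipschitz constant of $\zeta$ are at most $C\Delta$. By the same integral formula, this also holds on $Q$ for $\bar\zeta(z)=E\{\zeta(x)\mid\tilde Bx=z\}$. By lemma 2 we may assume that $|d_1|+|d_2|+|\zeta|\le n^{-1/3}$ whenever $\tilde z\in Q$.

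**Lemma 3**

*With probability tending to one, $V(|\hat c-c|)\le CV(h)$ and, for $\tilde z\in Q$,*

$$
E(e^2\mid x)\le CV(|\tilde m(\tilde z)-\hat c|+h). \tag{8}
$$

*Proof.* Condition on the first subsample. For large $n$, the multiple of $h$ nearest to $c$ is a candidate. For each candidate, the event in $\hat R(t)$ has probability of order $h$, because $1/L\le\tilde g_2'\le L$. On this event $|\mu-t|\le2h$. Hence $E\hat R(t)\le CV(|t-c|+h)$, and $E\hat R(t)\ge C^{-1}V(|t-c|)$ if $|t-c|\ge4h$.

By the moment bound in (A5), the fourth central moment of $\hat R(t)$ is at most $C(nh)^{-2}$. There are $O(1/h)$ candidates, so

$$
P\{\max_t|\hat R(t)-E\hat R(t)|>h^2\}\le Cn^{-2}h^{-11}\to0.
$$

Since $h^2\le LV(h)$, the first assertion follows. The second follows from (A5) and $V(s+t)\le4\max\{V(s),V(t)\}$. ∎

We now condition on the first two subsamples and on the events above.

**Lemma 4**

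*Let $W_u$, $u\in U$, be at most $n$ functions supported in $Q$, with $\sup|W_u|\le Ch^{-2}$ and $\int|W_u|\le C\log n$. Define $\hat d$ as in (5), and put $v_n=\max_uE\{W_u(\tilde z)e/\hat f(\tilde z)\}^2$. With probability tending to one,*

$$
\max_{u\in U}\Big|\hat d(u)-\int W_u(d_1+d_2+\bar\zeta)\,dz\Big|\le\Big\{\frac{2v_n\log(|U|\log n)}{n_1}\Big\}^{1/2}+n^{-101/200}.
$$

*Proof.* The integral differs from $E\hat d(u)$ by $O(n^{-1/3-1/5}\log n)$. Replace $e_i$ by $e_i1\{|e_i|\le n^{1/7}\}$. The probability that any residual changes is $O(n^{-1/7})$, and each expectation changes by $O(n^{-1}\log n)$. The summands are now bounded by $Ch^{-2}n^{1/7}=Cn^{69/140}$. Bernstein's inequality and a union bound give the stated square root plus $O(n^{-71/140}\log n)$, with probability at least $1-2/\log n$. ∎

Suppose that the weights (5) satisfy the conditions of lemma 4 and that $\iint|G|\le C$. By (4) and integration by parts,

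$$
\int W_ud_2=0,\qquad \int W_ud_1=d_1(u)+O(b^r+\Delta),\qquad \int W_u\bar\zeta=-\iint G\,\partial_s\bar\zeta=O(\Delta).
$$

In the interpolation step, $u$ lies within a fraction $1/T$ of the node spacing from the first node. The absolute interpolation weights therefore sum to at most $1+C_\ell/T$, where $C_\ell$ depends only on $\ell$. The interpolation error for $d_1$ is $O(b^r)$. Since $|U|\asymp1/b$,

$$
\|\hat g_1-g_1\|_J\le\{1+C_\ell/T+o(1)\}\Big\{\frac{2v_n\log(1/b)}{n_1}\Big\}^{1/2}+O_p(b^r+n^{-1/2}). \tag{9}
$$

*Proof of theorem 1(a).* By lemma 1, $b\ge n^{-1/6}\ge h$. Put $\tau=b+|s|$. The normalizing constant in (6) is $2\int_\tau^{\tau+\bar b}dt/V(t)\asymp I(\tau)$. By lemma 1 and the bound on $(\log V)'$,

$$
q_s\le C/\tau,\qquad|\partial_sq_s|\le Cq_s/\tau,\qquad|W|\le Cq_s/\tau.
$$

The conditions for (9) follow. On the support of $W_u$ we have $|\tilde m-\hat c|\le C(|s|+|t|)$, so (8) gives

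$$
v_n\le C\int_{|s|\le\bar b}\tau^{-2}\int q_s(t)^2V(\tau+|t|)\,dt\,ds\le C\int_b^1\frac{d\tau}{\tau^2I(\tau)}=CS(b).
$$

Now apply (2), (9) and $\rho_n\ge n^{-1/2}$. ∎

**Lemma 5**

*The infimum of $\mathcal E(\omega)$ over $\omega\in C_c^\infty(\mathbb R)$ with $\int\omega=1$ is $1/\pi^2$.*

*Proof.* Let $A\omega=(1-w)(w\omega)'$ and $\Omega(w)=\log|w|/(1-w)$. Integration by parts gives $\int\omega=-\langle A\omega,\Omega\rangle$ in $L^2(\mathbb R)$. The substitution $w\mapsto1/w$ and expansion in series give

$$
\|\Omega\|_2^2=\int_0^\infty\frac{\log^2w}{(1-w)^2}\,dw+\int_0^\infty\frac{\log^2w}{(1+w)^2}\,dw=\frac{2\pi^2}3+\frac{\pi^2}3=\pi^2.
$$

By the Cauchy–Schwarz inequality, it remains to show that $\Omega$ lies in the closure of the range of $A$.

If $q\in L^2$ is orthogonal to that range, then $(1-w)q(w)$ is constant on each half-line. Square integrability at $w=1$ makes the constant on $(0,\infty)$ zero. So $q$ is a multiple of $1\{w<0\}/(1-w)$. This function is orthogonal to $\Omega$, because $\int_0^\infty(1+w)^{-2}\log w\,dw=0$. ∎

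*Proof of theorem 2(a).* Again put $\tau=b+|s|$. For the choice (7), $\iint|G|\le C$ and $|W|\le C\tau^{-2}1\{|t|\le C\tau\}$, so (9) applies. For $2b\le|s|\le\bar b$ we have $K^*(s/b)=\operatorname{sign}(s)/2$, and hence

$$
W(s,t)=-\frac1{2s^2}\,(w\omega)'\big|_{w=t/s}+O(1/|s|).
$$

Since $\gamma_n\le b^2$, lemma 3 gives $|\hat c-c|\le Cb$. By the definition of $\lambda_u$, on the support of $W_u$ we have $\mu-c=\tilde g_1'(u)(s-t)+O(\tau^2+b)$. Therefore

$$
E(e^2\mid x)\le\kappa^2\tilde g_1'(u)^2(s-t)^2+O(\tau^3+b\tau),\qquad
\frac{f_{\tilde B}}{\hat f^2}=\frac{1+O(\tau+n^{-1/5})}{f_{\tilde B}(u,\tilde v(u))}.
$$

The remainder terms and the region $|s|\le2b$ contribute $O(1)$ to $v_n$. Using $dz=\lambda_u\,ds\,dt$ and substituting $t=sw$, we find

$$
v_n\le\kappa^2\max_{u\in U}\frac{\tilde g_1'(u)\,\tilde g_2'(\tilde v(u))}{f_{\tilde B}(u,\tilde v(u))}\cdot\frac{\mathcal E(\omega)}2\log\frac1b+O(1).
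$$

By lemma 2 and $\hat c-c\to0$, the maximum is at most $H+o_p(1)$, uniformly. As $\log(1/b)=\log n/(2r)$, the right side of (9) is at most

$$
\Big[(1+C_\ell/T)\Big\{\frac{\pi^2\mathcal E(\omega)}{1-2\eta_0}\Big\}^{1/2}+o_p(1)\Big]\rho_n^*.
$$

Take $T$ large, $\eta_0$ small, and $\omega$ from lemma 5. ∎

*Proof of theorem 3.* After the first step, replace $\tilde B$ and $\tilde g_2$ by their true values. Then $d_2=0$ and $\zeta$ is constant. Put $\eta=(a-1)/480$ and $b=n^{-2\eta}b_n$. Since $h\le n^{-1/120}b_n$, we have $b\ge h$. The function $\tilde v$ is defined on a fixed neighbourhood of $J$, and we use the weights

$$
W_u(z)=K_b(z_1-u)\,\frac{1\{|z_2-\tilde v(z_1)|\le h\}}{2h}.
$$

Lemma 4 applies, and $\int W_u(d_1+\zeta)=d_1(u)+\zeta+O(b^r)$. By (8),

$$
v_n\le Ch^{a-1}/b\le Cn^{-2\eta}b_n^{a-2}\le Cn^{-2\eta}S(b_n).
$$

After interpolation, $d_1+\zeta$ is thus estimated on $J$ with error $O_p(n^{-\eta}\rho_n)$. Subtracting the average over $J$ removes $\zeta$, because $\int_Jd_1=0$. ∎

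## Appendix B. Proof of the lower bounds

Fix an interior point, $\epsilon>0$ and $\delta\in(0,1)$. Constants may now depend on these choices. We measure $y$ and $\mu$ from $c$, so that

$$
\mu=s-t,\qquad s=g_1(x^T\beta_1),\qquad t=c-\alpha-g_2(x^T\beta_2).
$$

The pair $(s,t)$ has bounded support and the bounded density $f_B/(g_1'g_2')$. By continuity, there is an interval $D\subset g_1(J)$, of length $2\pi l\le1$, such that this density is at most $(1+\delta)/H$ on $D^2$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in the interior of $D$ and equal to one on its middle half $D_0$.

For coefficients $a_{N_0}\ge\dots\ge a_N>0$, put

$$
X_\theta(w)=\sum_{k=N_0}^Na_k(\theta_k\cos kw+\theta_k'\sin kw),\qquad
\phi_\theta(s)=\chi(s)X_\theta(s/l),\qquad\varsigma^2=\sum_{k=N_0}^Na_k^2.
$$

Define the matrix $\mathcal I$ by setting $\theta^T\mathcal I\theta$ equal to (1) with $\phi=\phi_\theta$. Write $X$ for the stationary Gaussian process obtained when $\theta$ is standard normal.

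**Lemma 6**

*We have $\mathcal I\le\mathrm{Id}$ in each of the following cases.*

*(i) $N_0=1$ and $a_k^2=1/\{C_1nI(1/k)\}$, where $C_1$ is a large constant.*

*(ii) $V(t)\ge\kappa^2t^2$, $N_0$ is a large constant, and $a_k^2=\nu^2/k$, where*

$$
\nu^2=\frac{\kappa^2H}{2\pi^2(1+\delta)^3n}.
$$

*Proof.* Outside $D^2$, the integrand of (1) vanishes unless $|s-t|$ is bounded away from zero. This region contributes at most $Cn\int_DX_\theta(s/l)^2ds$. On $D^2$,

$$
|\phi_\theta(s)-\phi_\theta(t)|\le|X_\theta(s/l)-X_\theta(t/l)|+C|s-t|\,|X_\theta(t/l)|,
$$

and $(s-t)^2\le LV(|s-t|)$. Parseval's identity in $s$, at fixed $\tau=t-s$, gives

$$
\theta^T\mathcal I\theta\le n\sum_ka_k^2(\theta_k^2+\theta_k'^2)\Big\{\frac{(1+\delta)^2\pi l}H\int_{-1}^1\frac{4\sin^2(k\tau/2l)}{V(|\tau|)}\,d\tau+C\Big\}.
$$

For (i), split the integral at $|\tau|=1/k$. It is at most $C/\{kV(1/k)\}+CI(1/k)$, which is at most $CI(1/k)$ by lemma 1. Also $I(1/k)\ge I(1)$, so the additive constant is absorbed.

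For (ii), the integral is at most $2\pi k/(l\kappa^2)$. The braces are then at most $2\pi^2(1+\delta)^3k/(\kappa^2H)$ for $k\ge N_0$. ∎

The next lemma reduces the problem to the oscillation of $X$. The use of a logarithmic Sobolev inequality to compare a posterior with a normal law follows Kasprzak, Giordano & Broderick (2022).

**Lemma 7**

*For every $\Lambda>0$ there is $\epsilon_1>0$ with the following property. Suppose that $V$ is exponential, $\mathcal I\le\mathrm{Id}$, $N\to\infty$ and $N^r\varsigma\sqrt{\log N}\le\epsilon_1$. Then, uniformly in $z>0$,*

$$
\sup_{\hat g}\inf_{P\in\mathcal P_\epsilon(V)}P(\|\hat g-g_1\|_J\le z)\le P\{\operatorname{osc}_{[0,1]}X\le2z(1+\Lambda^{-2})^{1/2}\}+o(1).
$$

*Proof. Step 1: a submodel.* Give $\theta$ the prior $N(0,\Lambda^2\mathrm{Id})$. By Bernstein's inequality for trigonometric polynomials, $\sup|X_\theta|$ is at most twice the maximum over $8N$ equispaced points, and $\|\phi_\theta\|_r\le CN^r\sup|X_\theta|$. A union bound gives $\|\phi_\theta\|_r\le C\Lambda\epsilon_1$ on a set $\Theta$ of prior probability $1-o(1)$.

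For $\theta\in\Theta$, replace the links by

$$
g_1+\phi_\theta(g_1),\qquad g_2-\phi_\theta(c-\alpha-g_2),
$$

and move their averages over $J$ into the intercept. For small $\epsilon_1$, the new parameters satisfy (A2) and are within $\epsilon$ of the old ones, and $|\phi_\theta'|\le1/4$. The new mean is $\mu(1+\lambda)$, where

$$
\lambda=\frac{\phi_\theta(s)-\phi_\theta(t)}{s-t}=\theta^T\xi(x),\qquad\|\xi\|^2\le CN^2\varsigma^2.
$$

In particular, the level set is unchanged.

We extend the model to all $\theta$ by putting $\mu_\theta=\mu\{1+\Psi(\lambda)\}$. Here $\Psi$ is smooth, $\Psi(\lambda)=\lambda$ for $|\lambda|\le1/4$, $|\Psi|\le1/2$ and $|\Psi'|\le1$. Given $x$, let $y$ have law $F_{\mu_\theta}$, where $F_{-t}$ is the reflection of $F_t$. The event $\mu=0$ is null and can be ignored.

For $\theta\in\Theta$ this law belongs to $\mathcal P_\epsilon(V)$. The sign of $\mu_\theta$ does not depend on $\theta$, so the score with respect to the mean is exactly $(y-\mu_\theta)/V(|\mu_\theta|)$.

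*Step 2: the posterior is nearly normal.* Write $V_0=V(|\mu|)$, $V_\theta=V(|\mu_\theta|)$ and $\psi=\mu\xi/\sqrt{V_0}$. Then $\mathcal I=nE\psi\psi^T$ and $|\mu|/\sqrt{V_0}\le C$. With sums over the $n$ observations, put

$$
Z=\sum\psi\,\frac{y-\mu}{\sqrt{V_0}},\qquad\Sigma=(\mathcal I+\Lambda^{-2}\mathrm{Id})^{-1},\qquad\Gamma=N(\Sigma Z,\Sigma).
$$

Let $\Pi$ be the posterior, and put $\zeta=\mu\Psi(\lambda)/\sqrt{V_0}$. The gradient of $\log(d\Pi/d\Gamma)$ at $\theta$ is $R_1-R_2-R_3$, where

$$
R_1=\sum\psi\,\frac{y-\mu_\theta}{\sqrt{V_0}}\Big\{\Psi'(\lambda)\frac{V_0}{V_\theta}-1\Big\},\qquad
R_2=\sum(\psi\zeta-E\psi\zeta),\qquad
R_3=nE\,\psi(\zeta-\theta^T\psi).
$$

The ratio $V_\theta/V_0$ lies between $1$ and $\{1+\Psi(\lambda)\}^2$, so the braces are $O(|\lambda|)$. Also $|\zeta|\le C|\lambda|$ and $|\zeta-\theta^T\psi|\le C|\lambda\,\theta^T\psi|$.

When the data are drawn at $\theta$, both $R_1$ and $R_2$ are sums of independent centred vectors. Hence

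$$
E\|R_1\|^2+E\|R_2\|^2\le CnE(\|\psi\|^2\lambda^2).
$$

Since $\mathcal I\le\mathrm{Id}$, the Cauchy–Schwarz inequality gives $\|R_3\|^2\le CnE\{\lambda^2(\theta^T\psi)^2\}$. Averaged over the prior, each of these bounds is at most

$$
CnE(\|\psi\|^2\|\xi\|^2)\le CN^2\varsigma^2\operatorname{tr}\mathcal I\le CN^3\varsigma^2\le CN^{3-2r}.
$$

Because $\Sigma\le\Lambda^2\mathrm{Id}$, the Gaussian logarithmic Sobolev inequality gives

$$
\mathrm{KL}(\Pi\,\|\,\Gamma)\le\frac{\Lambda^2}2\int\|R_1-R_2-R_3\|^2\,d\Pi.
$$

Averaging over the data turns the integral into an expectation under the joint law of $\theta$ and the data, which we have just bounded. By Pinsker's inequality, the expected total variation distance between $\Pi$ and $\Gamma$ tends to zero.

*Step 3: no estimator concentrates.* Given $\hat g$, put $\hat\phi=(\hat g-g_1)\circ g_1^{-1}$ on $D_0$, where $g_1$ is the link at the interior point. If the loss at $\theta\in\Theta$ is at most $z$, then $\theta$ lies in the convex set

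$$
\mathcal C=\{\theta:\operatorname{osc}_{D_0}(\hat\phi-\phi_\theta)\le2z\}.
$$

The set $(\mathcal C-\mathcal C)/2$ is contained in $\mathcal C_0=\{\theta:\operatorname{osc}_{D_0}\phi_\theta\le2z\}$. Symmetry and log-concavity of $N(0,\Sigma)$ therefore give $\Gamma(\mathcal C)\le N(0,\Sigma)(\mathcal C_0)$.

Now $\Sigma\ge(1+\Lambda^{-2})^{-1}\mathrm{Id}$. By the inequality of Anderson (1955), decreasing the covariance can only increase the probability of the symmetric convex set $\mathcal C_0$. Since $X$ is stationary and $D_0/l$ has length $\pi>1$, the result is at most the probability on the right side of the lemma.

By step 2, the Bayes probability that $\theta\in\mathcal C$ obeys the same bound up to $o(1)$. As $\Theta$ has prior probability $1-o(1)$, the lemma follows. ∎

We use two facts about $X$. First, Abel summation gives, for $N_0\le k_0\le N$ and $0<|w-w'|\le1$,

$$
\tfrac12E\{X(w)-X(w')\}^2\ge\sum_{k=k_0}^Na_k^2-\frac{\pi a_{k_0}^2}{|w-w'|}. \tag{10}
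$$

Second, symmetry and Gaussian concentration give

$$
\operatorname{osc}_{[0,1]}X=2E\max_{[0,1]}X+O_p(\varsigma). \tag{11}
$$

*Proof of theorem 1(b).* Use case (i) of lemma 6, with $\Lambda=1$ and $N=\lfloor\epsilon_2/b_n\rfloor$ for a small constant $\epsilon_2$. Comparison of a monotone sum with its integral gives

$$
C_1n\sum_{k=k_0}^Na_k^2=S(1/N)-S(1/k_0)+O(1).
$$

By (2), $N^r\varsigma\sqrt{\log N}\le C\epsilon_2^r$, so lemma 7 applies once $\epsilon_2$ is small. With $\epsilon_2$ fixed, lemma 1 gives $\log N\asymp\log n$ and $\varsigma\sqrt{\log N}\asymp\rho_n$.

Take $k_0=\lceil\sqrt N\rceil$. By lemma 1, the sum in (10) is at least $\varsigma^2/5$ for large $n$, while $a_{k_0}^2\le\varsigma^2/\sqrt N$. On a grid of mesh $N^{-1/3}$ in $[0,1]$, all increments of $X$ therefore have variance at least $\varsigma^2/3$. Sudakov's minoration gives $E\max X\ge C^{-1}\varsigma\sqrt{\log N}$. The result follows from (11) and lemma 7. ∎

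*Proof of theorem 2(b).* Use case (ii) of lemma 6, with $N=\lfloor n^{1/(2r)}/\log n\rfloor$. Then $\varsigma^2\sim\nu^2\log N$ and $N^r\varsigma\sqrt{\log N}\to0$, so lemma 7 applies for every $\Lambda$. Taking $k_0=\max(N_0,\lceil1/|w-w'|\rceil)$ in (10) gives

$$
\tfrac12E\{X(w)-X(w')\}^2\ge\nu^2\{\log(N|w-w'|)-C_2\}. \tag{12}
$$

When $k_0>N$, this holds trivially.

We compare $X$ with a branching random walk, as is customary for logarithmically correlated fields (Bramson & Zeitouni, 2012). Fix an integer $q\ge2$, and let $j_n$ be the largest integer with $(2q)^{j_n+1}\le e^{-C_2}N$. Consider the points

$$
w=\sum_{j=1}^{j_n}2i_j(2q)^{-j}\in[0,1],\qquad i_j\in\{0,\dots,q-1\}.
$$

Two points whose digits first differ at position $j$ are at least $(2q)^{-j}$ apart. By (12), their increment has variance at least $2\nu^2(j_n+1-j)\log(2q)$. This is the increment variance of a $q$-ary branching random walk of depth $j_n$ with independent $N(0,\nu^2\log 2q)$ steps.

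Apply the Sudakov–Fernique inequality, and bound the maximum of the walk from below by following the largest step in each generation. This gives

$$
E\max_{[0,1]}X\ge j_n\,\nu\,\sqrt{\log 2q}\;e_q,
$$

where $e_q\sim\sqrt{2\log q}$ is the expected maximum of $q$ independent standard normal variables. For large fixed $q$ and then large $n$, the right side is at least $(1-\delta)\sqrt2\,\nu\log N$. Moreover,

$$
\sqrt2\,\nu\log N\sim(1+\delta)^{-3/2}\rho_n^*,\qquad\varsigma=o(\rho_n^*).
$$

Choose $\delta$ so small and $\Lambda$ so large that $(1-\delta)(1+\delta)^{-3/2}>(1-\eta)(1+\Lambda^{-2})^{1/2}$. Then (11) and lemma 7, with $z=(1-\eta)\rho_n^*$, complete the proof. ∎
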